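# A Single-Induction Proof of $O(\log(1/\epsilon)/\epsilon)$ Computational Complexity for PL Functions Under Communication Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mukherjee and Chakraborty (2025) showed that *Noisy Consensus + Stochastic Gradient Descent (SGD)* with random skipping of gradients reaches accuracy $\epsilon$ on smooth Polyak-Łojasiewicz (PL) objectives with $O(\log(1/\epsilon)/\epsilon)$ gradient computations. Their proof imports three lemmas and then solves a coupled matrix recursion. This letter gives a short, self-contained proof by one scalar induction: above an explicit noise floor, any common upper bound on the optimality gap and the scaled disagreement shrinks by a fixed factor at the next iteration. The algorithm, the step sizes and the speedup in the number of nodes are unchanged. The resulting bound has three fewer terms and allows a wider range of skipping probabilities. With diminishing parameters, the same induction removes the logarithmic factors.**

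***Index Terms*—Decentralized optimization, stochastic gradients, noisy links, PL condition.**

## I. Introduction

In decentralized stochastic optimization, $m$ nodes minimize the average of their private objectives using stochastic gradients and messages from their neighbours. Noise on these messages slows convergence so much that computing a gradient in every round becomes wasteful. Mukherjee and Chakraborty [1] therefore proposed skipping gradient computations at random. In [2, Th. 1], they proved that under the PL condition this method needs $O(\log(1/\epsilon)/\epsilon)$ gradient computations and $O(\log^2(1/\epsilon)/\epsilon^2)$ communication rounds.

The proof in [2], the only one known to us, starts from variance, consensus and descent lemmas established in [1]. It assembles them into a $2\times2$ matrix recursion, unrolls the recursion, and estimates a spectral norm, a determinant and an inverse. Matrix recursions are also used in PL analyses with exact communication, such as [3], [4].

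This letter proves the theorem without the imported lemmas and without solving a coupled recursion. The disagreement is scaled so that it consumes at most half of the decrease supplied by the PL condition. All remaining perturbations, of both the average and the disagreement, are then dominated by one scalar, which is bounded once in (15). The theorem follows by induction.

Several ingredients are borrowed. Splitting the iterates into average and disagreement is standard (see [2], [5]), and the estimate for the average is the usual one for biased SGD [6]. Taking the maximum of two scaled errors is familiar from small-gain theory [7]. The closest arguments are those of Choi and Kim [8, Th. 4.1] and Choi, Kim and Yun [9, Lemma 6.1] for deterministic methods. They use induction on both errors to prove boundedness, and then derive rates separately. Here the inductive bound decreases with time, so it yields the rate directly.

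*Notation.* The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf 1\in\mathbb R^m$ is the all-ones vector. For a random matrix $Y=[y_1,\dots,y_m]\in\mathbb R^{d\times m}$, write
$$\bar y=\frac1m\sum_i y_i,\qquad Y^\perp=Y-\bar y\mathbf 1^T,\qquad \|Y\|_E^2=\frac1mE\|Y\|_F^2 .$$
Then $\|\cdot\|_E$ is a norm, and $\|Y\|_E^2=\|Y^\perp\|_E^2+E\|\bar y\|^2$. Expectation conditional on the history before round $t$ is denoted by $E_t$.

## II. Problem Description and Algorithm Overview

The setting is that of [2]. The nodes minimize
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
In round $t$, node $i$ holds $x_i(t)$ and may compute a stochastic gradient $g_i(t)$ with
$$E_t\,g_i(t)=\nabla f_i(x_i(t)),\qquad E_t\|g_i(t)-\nabla f_i(x_i(t))\|^2\le\sigma_g^2. \tag{2}$$

*Assumption 1:* Each $f_i$ is $L$-smooth, i.e., $\nabla f_i$ is $L$-Lipschitz. In particular,
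$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{3}$$

*Assumption 2:* The function $f$ attains its minimum $f^*$ on a nonempty set $\mathcal S^*$.

*Assumption 3:* For some $\mu>0$ and all $x$,
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*). \tag{4}$$

Enlarging $L$ if necessary, we take $\kappa:=L/\mu\ge1$. A classical consequence of (4) is quadratic growth [10, Th. 2]:
$$\operatorname{dist}(x,\mathcal S^*)^2\le\frac2\mu\,(f(x)-f^*). \tag{5}$$
For completeness, here is the known variational proof (cf. [11]). Let $\psi=\sqrt{f-f^*}$ and $0<a<\sqrt{\mu/2}$, and let $q$ minimize the continuous coercive function $y\mapsto\psi(y)+a\|y-x\|$. If $q\notin\mathcal S^*$, minimality gives $\|\nabla\psi(q)\|\le a$, whereas (4) gives $\|\nabla\psi(q)\|\ge\sqrt{\mu/2}$. Hence $q\in\mathcal S^*$, and comparison with $y=x$ gives $a\|q-x\|\le\psi(x)$. Letting $a\uparrow\sqrt{\mu/2}$ proves (5).

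*Assumption 4:* At every $p\in\mathcal S^*$, where $\nabla f(p)=0$, we have $\frac1m\sum_i\|\nabla f_i(p)\|^2\le\sigma_{\mathcal S^*}^2$.

*Assumption 5:* The communication graph is undirected and connected. Its weight matrix $W$ is symmetric and doubly stochastic, with positive entries exactly on the diagonal and the edges. Consequently, the spectral norm $\omega$ of $W-\mathbf 1\mathbf 1^T/m$ is less than $1$.

*Assumption 6:* From each neighbour $j\in\mathcal N_i$, node $i$ receives $x_j(t)+n_{ji}(t)$, where $E_t\,n_{ji}(t)=0$ and $E_t\|n_{ji}(t)\|^2\le\sigma_c^2$.

**Algorithm 1** (Noisy Consensus + SGD with skipping [1]). Start from $x_i(0)=0$. In rounds $t=0,\dots,K-1$, each node $i$ does the following.

1. Draw $\chi_i(t)\sim\mathrm{Bernoulli}(\theta)$.
2. Set $h_i(t)=\chi_i(t)g_i(t)/\theta$, computing $g_i(t)$ only if $\chi_i(t)=1$.
3. Exchange iterates with the neighbours and set
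$$x_i(t+1)=x_i(t)-\eta h_i(t)+c\sum_{j\in\mathcal N_i}W_{ij}\big(x_j(t)+n_{ji}(t)-x_i(t)\big). \tag{6}$$

Given the history, the coins, gradient samples and link noises of a round are independent. This convention is implicit in [2], where it supplies the factor $1/m$ in the noise terms of [2, Eq. (17)]. Remark 1 covers the case in which it is dropped.

## III. Convergence Analysis

Let $X(t)=[x_1(t),\dots,x_m(t)]$. The optimality gap and the scaled disagreement are
$$\Delta(t)=E[f(\bar x(t))-f^*],\qquad D(t)=\kappa L\,\|X^\perp(t)\|_E^2 .$$

**Theorem 1:** Under Assumptions 1–6, fix $\gamma\in\mathbb R$ and $\tau\in[0,1)$, and run Algorithm 1 with
$$\eta=\frac{16\log K}{\mu K},\qquad c=\frac{m^{1/4}\log K}{K^{3/4}},\qquad \theta=\frac{m^\gamma}{K^\tau}\le1. \tag{7}$$
For all sufficiently large $K$,
$$
\begin{aligned}
&\max\Big\{\frac1m\sum_iE[f(x_i(K))-f^*],\ \frac1m\sum_iE\|x_i(K)-\bar x(K)\|^2\Big\}\\
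&\quad\le O\Big(\frac1{K^4}\Big)\Delta(0)+O\Big(\frac{\log K}{m^{1+\gamma}K^{1-\tau}}\Big)\big(\sigma_g^2+\sigma_{\mathcal S^*}^2\big)+O\Big(\frac{\log K}{\sqrt{mK}}\Big)\sigma_c^2+O\Big(\frac1{\sqrt{mK}}\Big)\sigma_{\mathcal S^*}^2 .
\end{aligned}\tag{8}
$$
The implied constants depend only on $L,\mu,\omega$, and the threshold for $K$ depends only on $L,\mu,\omega,m,\gamma,\tau$. Each node computes $m^\gamma K^{1-\tau}$ stochastic gradients in expectation.

This contains [2, Th. 1]. That theorem assumes $\tau\le1/2$, and its bound is (8) with $K^{-2}$ in place of $K^{-4}$ and three further nonnegative terms.

*Proof:* The gradient count is $\sum_{t<K}E\chi_i(t)=\theta K$. To prove (8), put $b=(1-\omega)c$ and
$$\alpha=\frac{\kappa\eta}{m\theta}=\frac{16\kappa\log K}{\mu\, m^{1+\gamma}K^{1-\tau}},\qquad \beta=\frac{\kappa L\eta^2}{b^2}=\frac{256\kappa^2}{\mu(1-\omega)^2\sqrt{mK}} . \tag{9}$$
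Since $c$, $\eta/b$, $\alpha$ and $\beta$ tend to zero, for large $K$ we have
$$c\le1,\qquad mL\eta\le b,\qquad 24\kappa L(\alpha+\beta)\le1. \tag{10}$$
In particular, $\mu\eta\le L\eta\le b\le1$. Define the noise floor
$$B=4\alpha\sigma_g^2+\frac{4\kappa c^2}{m\eta}\sigma_c^2+8(\alpha+\beta)\sigma_{\mathcal S^*}^2 . \tag{11}$$
The induction step is the following claim: under (10),
$$\max\{\Delta(t),D(t),B\}\le R\quad\Longrightarrow\quad\max\{\Delta(t+1),D(t+1)\}\le\Big(1-\frac{\mu\eta}4\Big)R. \tag{12}$$
Fix such a number $R$, and omit the argument $t$.

*The perturbations.* Let $U$ and $Z$ have columns $u_i=\nabla f_i(x_i)$ and $z_i=-\eta(h_i-u_i)+c\sum_{j\in\mathcal N_i}W_{ij}n_{ji}$, and put $H=\|U\|_E^2$. The update (6) reads
$$X(t+1)=(1-c)X+cXW-\eta U+Z. \tag{13}$$
Given the history, the $z_i$ are independent and centered. Moreover, $E_t\|h_i-u_i\|^2\le E_t\|h_i\|^2\le(\sigma_g^2+\|u_i\|^2)/\theta$ and $\sum_jW_{ij}^2\le1$. Hence
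$$\|Z\|_E^2\le v,\qquad E\|\bar z\|^2\le\frac vm,\qquad\text{where } v=\frac{\eta^2}\theta(\sigma_g^2+H)+c^2\sigma_c^2 . \tag{14}$$
Let $p\in\mathcal S^*$ be a point nearest to $\bar x$. Comparing $u_i$ with $\nabla f_i(p)$ gives
$$\frac1m\sum_i\|u_i\|^2\le2\sigma_{\mathcal S^*}^2+\frac{2L^2}m\sum_i\|x_i-p\|^2=2\sigma_{\mathcal S^*}^2+\frac{2L^2}m\|X^\perp\|_F^2+2L^2\|\bar x-p\|^2 .$$
By (5), it follows that $H\le2\sigma_{\mathcal S^*}^2+2\mu D+4\kappa L\Delta\le2\sigma_{\mathcal S^*}^2+6\kappa LR$. Therefore, by (10) and (11),
$$\frac{\kappa v}{m\eta}+\beta H=\alpha\sigma_g^2+\frac{\kappa c^2}{m\eta}\sigma_c^2+(\alpha+\beta)H\le\frac B4+\frac R4\le\frac R2 . \tag{15}$$

*The average.* Averaging (13) gives $\bar x(t+1)=\bar x-\eta\bar u+\bar z$. By (3), $E_t\bar z=0$ and $L\eta\le1$,
$$
\begin{aligned}
E_tf(\bar x(t+1))&\le f(\bar x)-\eta\langle\nabla f(\bar x),\bar u\rangle+\frac\eta2\|\bar u\|^2+\frac L2E_t\|\bar z\|^2\\
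&=f(\bar x)-\frac\eta2\|\nabla f(\bar x)\|^2+\frac\eta2\|\bar u-\nabla f(\bar x)\|^2+\frac L2E_t\|\bar z\|^2 .
\end{aligned}
$$
Assumption 1 gives $E\|\bar u-\nabla f(\bar x)\|^2\le L^2\|X^\perp\|_E^2=\mu D$. Using (4), (14) and then (15), we obtain
$$\Delta(t+1)\le(1-\mu\eta)\Delta+\frac{\mu\eta}2\Big(D+\frac{\kappa v}{m\eta}\Big)\le\Big(1-\frac{\mu\eta}4\Big)R .$$

*The disagreement.* Subtracting the average from (13) gives
$$X^\perp(t+1)=(1-c)X^\perp+cX^\perp W-\eta U^\perp+Z^\perp .$$
Here $\|X^\perp W\|_E\le\omega\|X^\perp\|_E$ and $E_tZ^\perp=0$. The triangle inequality and convexity of the square thus yield
$$\|X^\perp(t+1)\|_E^2\le\big((1-b)\|X^\perp\|_E+\eta\sqrt H\big)^2+v\le(1-b)\|X^\perp\|_E^2+\frac{\eta^2H}b+v .$$
Multiply by $\kappa L$, and use $L\le b/(m\eta)$ and then (15):
$$D(t+1)\le(1-b)D+b\Big(\beta H+\frac{\kappa v}{m\eta}\Big)\le\Big(1-\frac b2\Big)R .$$
Since $b\ge\mu\eta$, this proves (12).

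*The induction.* As $D(0)=0$, (12) gives $\max\{\Delta(t),D(t)\}\le\max\{(1-\mu\eta/4)^t\Delta(0),B\}$ for every $t\le K$. In particular,
$$\max\{\Delta(K),D(K)\}\le K^{-4}\Delta(0)+B. \tag{16}$$
The second quantity on the left of (8) equals $D(K)/(\kappa L)$. The first is at most $\Delta(K)+D(K)/(2\kappa)$, by averaging (3) over $y=x_i(K)$ with $x=\bar x(K)$. Finally, substituting (9) and $\kappa c^2/(m\eta)=L\log K/(16\sqrt{mK})$ into (11) turns (16) into (8). ∎

The complexity result of [2] follows at once. In the two corollaries, the implied constants may also depend on $\Delta(0)$, $\sigma_g$, $\sigma_c$ and $\sigma_{\mathcal S^*}$.

**Corollary 1:** For $\tau=1/2$, $\gamma=-1/2$ and large $K$, the left side of (8) is $O(\log K/\sqrt{mK})$, and each node computes $\sqrt{K/m}$ gradients in expectation. For sufficiently small $\epsilon$, accuracy $\epsilon$ therefore costs $O(\log^2(1/\epsilon)/(m\epsilon^2))$ rounds and $O(\log(1/\epsilon)/(m\epsilon))$ expected gradient computations per node.

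The definitions of $\Delta$ and $D$ involve no step sizes, so (12) also applies when the parameters change from round to round. This removes the logarithms. The step-size exponents below are those of (7), which also appear in the strongly convex analysis of [12].

**Corollary 2:** Let $t_0=Cm^3$, where $C\ge1$ is sufficiently large in terms of $L,\mu,\omega$. In round $t$, put $s=t+t_0$ and use
$$\eta=\frac4{\mu s},\qquad c=\frac{m^{1/4}}{s^{3/4}},\qquad\theta=\frac1{\sqrt{ms}} .$$
For sufficiently small $\epsilon$, accuracy $\epsilon$ costs $O(1/(m\epsilon^2))$ rounds and $O(1/(m\epsilon))$ expected gradient computations per node.

*Proof:* Each of $\alpha=\kappa\eta/(m\theta)$, $\beta=\kappa L\eta^2/b^2$ and $c^2/(m\eta)$ is now a constant multiple of $1/\sqrt{ms}$, and $mL\eta/b=O((m^3/s)^{1/4})$. Hence (10) holds in every round, and $B=A/\sqrt{ms}$ with $A$ independent of $m$ and $s$. Since $1-\mu\eta/4=1-1/s\le s/(s+1)\le\sqrt{s/(s+1)}$, induction with (12) gives
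$$\max\{\Delta(t),D(t)\}\le\max\Big\{\frac{t_0\Delta(0)}s,\ \frac A{\sqrt{ms}}\Big\}.$$
As above, the left side of (8) is then $O(m^3/K+1/\sqrt{mK})$. The expected gradient count per node is $\sum_{t<K}(m(t+t_0))^{-1/2}\le2\sqrt{K/m}$. ∎

*Remark 1:* Independence is used only in (14). Suppose that each coin is conditionally independent of its own gradient sample, but the noises are otherwise arbitrarily correlated. Then $E\|\bar z\|^2\le\|Z\|_E^2\le2v$, so (14) holds with $2mv$ in place of $v$. Multiplying $\alpha$ and the $\sigma_c^2$ term of $B$ by $2m$, the same proof gives (8) with constants that also depend on $m$.

## IV. An Exactly Solvable Example

The condition $mL\eta\le b$ in (10) requires $K$ to be at least of order $m^3$. The following example shows that this loses nothing relative to [2]. Any threshold that is independent of the noise levels and yields constants independent of $m$ must be this large.

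Take $d=1$, $m\ge2$, $f_i(x)=x^2/2$, $W=\mathbf 1\mathbf 1^T/m$ and $\gamma=\tau=0$. Let the gradient noise be standard Gaussian and the links exact. Then $L=\mu=\sigma_g=1$ and $\omega=\Delta(0)=\sigma_{\mathcal S^*}=0$, and $\sigma_c$ may be taken arbitrarily small. The right sides of both (8) and [2, Eq. (13)] reduce to $O(\eta/m)$.

On the other hand, $X^\perp(t+1)=(1-c-\eta)X^\perp(t)+Z^\perp(t)$. For $K\ge2$ and $c+\eta\le1$, this gives
$$\|X^\perp(K)\|_E^2=\eta^2\Big(1-\frac1m\Big)\sum_{t<K}(1-c-\eta)^{2t}\ge\frac{\eta^2}{8(c+\eta)} .$$
Set $K=\lceil\delta m^3\rceil$ and let $m\to\infty$. The ratio of this lower bound to $\eta/m$ tends to $2\delta^{-1/4}$, which exceeds any given constant when $\delta$ is small. Both bounds therefore require $K=\Omega(m^3)$.

## V. Conclusion and Future Work

The theorem of Mukherjee and Chakraborty follows, in a slightly stronger form, from the single implication (12), proved directly from the update rule. The same implication handles diminishing parameters and gives $O(1/(m\epsilon))$ gradient computations per node. The dependence on $\kappa$ and $1-\omega$ has not been optimized here, and determining its correct order is a natural next question.
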